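# Order-Optimal Reciprocal Neighbor Selection in Lattice Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed undirected network needs time $\lambda_2^{-1}\log(1/\varepsilon)$ to reduce disagreement by a factor $\varepsilon$. Dropping neighbors one-sidedly can accelerate it, but generally gives up the average. This paper asks what can be gained when links are switched in both directions at once, so that the sum of the states is always conserved. For unit-weight lattices of side $N\ge3$ and fixed dimension at least two, we prove that the optimal time is $\Theta(N^2+\log(1/\varepsilon))$ for all $\varepsilon\le 1/2$, in place of $\Theta(N^2\log(1/\varepsilon))$. In dimension one, switching gains nothing. For unit-weight trees of bounded degree in which every node is within bounded distance of a branch node, the optimal time is $\lambda_2^{-1}+\log(1/\varepsilon)$ up to factors polylogarithmic in the number of agents. The same holds for a class of irregular lattices. The schedules are computed offline, require a common clock, and do not depend on the initial states.

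## I. Introduction

Diffusive coupling between neighbors is the standard way for a network to compute an average [1], [2]. Its running time is a product of two factors. The relaxation time $1/\lambda_2$ is set by the topology, and $\log(1/\varepsilon)$ is set by the required accuracy. Each additional digit therefore costs another relaxation of the whole network.

### A. Motivation

Shao, Pan, Mesbahi, Xi and Li [3] asked whether agents can preserve a network's function, and improve its performance, by using only some of their neighbors. For leaderless trees without zero blocks, their Fiedler-vector rule raises the convergence rate to one. However, the agents then agree on the average of only one or two initial states. The rule also leaves a network without cut nodes, such as a lattice, unchanged. They name time-varying networks as a direction for further work.

We study *reciprocal* selection, in which an agent uses a neighbor exactly when that neighbor uses it. This constraint is natural when the state is a conserved quantity, such as heat, charge or workload. A fixed reciprocal selection cannot help, since deleting links cannot increase $\lambda_2$. The question is how much a time-varying one can help in a large network.

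Other accelerations enlarge the set of admissible interactions. They use additional states [4], non-Lipschitz couplings [5], or unrestricted time-varying weights [6]. Discrete-time protocols can terminate exactly [7], [8], but they rely on singular updates, which a linear flow with bounded gains cannot produce in finite time.

Closer to our setting, Ron, Margaliot and Branicky [9] posed the problem of optimal switching between consensus protocols. They derived a maximum principle and structural results for two and three agents. Peres and Winkler [10] proved that omitting updates cannot accelerate certain monotone systems; see also [11]. Holroyd [12] gave small examples in which it can. One of them reaches equilibrium exactly through two block updates separated by a short sequence of transpositions, a pattern that we also use.

The idea of turning slow modes into fast ones is classical as well. It underlies stabilization by noise [13], the work of Bochi and Morris on the lower spectral radius [14], and Miller's parabolic equation with a solution that vanishes in finite time [15]. These results concern asymptotic rates in a fixed dimension, or a single solution. Here we must treat all initial states at once, with bounds that are uniform in the size of the network.

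### B. Contribution

All results concern unit link weights.

First, we determine the optimal consensus time on lattices of fixed dimension $D\ge2$, up to constants and for every $\varepsilon\le1/2$. It is the *sum* $N^2+\log(1/\varepsilon)$. Thus reducing the disagreement by the factor $e^{-N^2}$ takes the same order of time as halving it. On a path, the product form cannot be improved.

Second, we prove an additive upper bound, with logarithmic losses, for bounded-degree networks that have a suitable hierarchy of clusters. It is optimal up to those losses for trees with a branch node near every node, and for a class of irregular lattices.

The method has three parts. Holding two sets of agents fixed, one after the other, reverses the imbalance across a cut, so the imbalance is exactly zero at some instant. A hierarchy of clusters then reduces the control of all initial states to the control of one known vector per cluster. Finally, on lattices, the slow modes are stored in pairs of twin leaves and damped simultaneously.

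### C. Organization

Notation and lower bounds are given in §II, and an example in §III. Lattices are treated in §IV and branching networks in §V. Signed networks are discussed in §VI, and §VII concludes. Auxiliary proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, unit weights and maximum degree at most $\Delta$. Its Laplacian is $L(\mathcal G)$, with second smallest eigenvalue $\lambda_2(\mathcal G)$. The subgraph induced by $U$ is $\mathcal G(U)$. A *branch node* is a node of degree at least three.

We write $x[S]=\sum_{i\in S}x_i$, and call $x$ *balanced on* $S$ if $x[S]=0$. The matrix $J$ replaces every entry of a vector by the mean of its entries. An unmarked norm is Euclidean, and matrix norms are induced norms.

**Definition 1.** A *schedule* of length $T$ is a piecewise constant choice of undirected spanning subgraphs $\mathcal H(t)\subseteq\mathcal G$, $0\le t\le T$, with finitely many switches. The agents evolve by
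$$\dot x(t)=-L(\mathcal H(t))\,x(t),\qquad x(T)=\Phi\, x(0).$$
The *optimal consensus time* $T_\varepsilon(\mathcal G)$ is the infimum of the lengths of schedules with $\|\Phi-J\|\le\varepsilon$.

Keeping all links active takes time $\lambda_2^{-1}\log(1/\varepsilon)$. A schedule *on* $U$ uses only links of $\mathcal G(U)$. To *run* $\mathcal G(U)$ is to activate exactly its links. Schedules on disjoint sets can be executed in parallel, the shorter ones being padded with idle time.

Every transition matrix $\Phi$ is invertible and doubly stochastic. Doubly stochastic matrices have norm one in $\ell^1$, $\ell^2$ and $\ell^\infty$. For such matrices, telescoping gives
$$\|A_k\cdots A_1-B_k\cdots B_1\|\le\sum_{i=1}^k\|A_i-B_i\| \tag{1}$$
in each of these norms.

**Lemma 1.** Let $\mathcal H$ be connected, with $p\ge2$ nodes and diameter $\delta$. Then $\lambda_2(\mathcal H)\ge1/(p\delta)$. Moreover,
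$$\eta_{\mathcal H}(t):=\|e^{-tL(\mathcal H)}-J\|_1=\|e^{-tL(\mathcal H)}-J\|_\infty$$
is at most $\sqrt p\,e^{-\lambda_2(\mathcal H)t}$ for $t\ge0$, and at most $e^{-t/(2p^2)}$ for $t\ge p^2$.

*Proof.* See the Appendix. ∎

By symmetry, $\eta_{\mathcal H}(t)$ also bounds the Euclidean norm of the same matrix. The next result records what no schedule can do.

**Proposition 1.** For $0<\varepsilon\le1/2$,
$$T_\varepsilon(\mathcal G)\ge\max\left\{\frac1{2\lambda_2(\mathcal G)},\ \frac{\log(1/\varepsilon)}{2\Delta}\right\}.$$
If $\mathcal G$ is a path, then $T_\varepsilon(\mathcal G)=\lambda_2(\mathcal G)^{-1}\log(1/\varepsilon)$.

*Proof.* See the Appendix. ∎

## III. A Motivational Scenario

Consider two stars with node sets $\{1,2,3\}$ and $\{4,5,6\}$, whose centers $1$ and $4$ are linked. This network has $\lambda_2=(5-\sqrt{17})/2\approx0.438$, whereas each star alone converges at rate one. Let $E$ denote averaging within each star. After $E$ is applied, the disagreement is a multiple of the known vector
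$$f=(1,1,1,-1,-1,-1)^\top .$$

Start from $f$ and disconnect agent $2$. The other five states approach $-1/5$. Next reconnect agent $2$ and disconnect agent $3$. The five connected states now approach approximately $+1/25$. The sum on the second star has changed sign, so it vanishes at some finite time. Stop there, and let $R$ be the resulting transition matrix.

The vector $Rf$ is balanced on both stars, and hence
$$ERE=J.$$
Replace each $E$ by running the two stars separately for time $t$. By (1), the error is at most $2e^{-t}$. Accuracy $\varepsilon$ is thus reached in time $2\log(1/\varepsilon)+O(1)$, compared with about $2.28\log(1/\varepsilon)$ for the fixed network. The bottleneck link is used for a time that does not depend on $\varepsilon$. We now apply this observation at every scale.

## IV. Lattice Networks

### A. Reachability Analysis

We first steer a single known vector. The following two lemmas apply to any graph.

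**Lemma 2 (Sign reversal).** Let $U=U_1\sqcup U_2$, with $U_2\neq\emptyset$ and $p=|U|$. Let $S,S'\subset U_1$ be disjoint and nonempty, with $\mathcal G(U\setminus S)$ and $\mathcal G(U\setminus S')$ connected. Let $x\in\mathbb R^U$ be nonzero and balanced on $U$, and set
$$\alpha=\frac{|x[S]|}{\|x\|_1}\cdot\frac{|S'|}{p}\cdot\frac{|U_2|}{p}.$$
Suppose that $\eta(t)<\alpha/2$ for both subgraphs. Then running $\mathcal G(U\setminus S)$ for time $t$, followed by $\mathcal G(U\setminus S')$ for a suitable time at most $t$, makes the state balanced on $U_1$ and on $U_2$.

*Proof.* Put $\mu=x[S]$. Exact averaging on $U\setminus S$ gives each of its nodes the value $-\mu/(p-|S|)$. A subsequent exact averaging on $U\setminus S'$ gives each of its nodes the value
$$\frac{\mu|S'|}{(p-|S|)(p-|S'|)}.$$
The two corresponding sums over $U_2$ have opposite signs, and each has modulus at least $\alpha\|x\|_1$.

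If both subgraphs are run for time $t$, then by (1) the actual sums differ from these by less than $\alpha\|x\|_1$. The sum over $U_2$ therefore vanishes at some instant of the second run. The sum over $U_1$ vanishes with it, since the total is conserved. ∎

Lemma 2 needs a substantial sum on $S$. This can always be arranged.

**Lemma 3 (Loading).** Let $\mathcal G(U)$ be connected, with $p\ge2$ nodes and diameter $\delta$, and let $a\in U$. Every $x\in\mathbb R^U$ can be steered on $U$, in time $O(\delta^2\log p)$, to a vector $y$ with $|y_a|\ge\|y\|_1/(4p^2)$.

*Proof.* Choose $z$ with $|x_z|=M:=\|x\|_\infty$. If $z=a$ or $M=0$, do nothing. Otherwise take a shortest path from $a$ to $z$. Let $Q$ be its node set without $z$, and let $Z=\{z\}$.

Since $|x[Z]|\ge M$, one of the connected sets $Q$ and $Q\cup Z$ has a sum of modulus at least $M/2$. Run the subgraph induced by that set until $\eta\le1/(4p)$. By Lemma 1, this takes time $O(\delta^2\log p)$. Then $|y_a|\ge M/(4p)$, while $\|y\|_1\le pM$. ∎

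The lattice will be covered by copies of one tree.

**Definition 2.** The *centipede* $\mathcal C_N$ consists of a path $s_1,\dots,s_N$, with two leaves $u_i,v_i$ attached to each $s_i$. These leaves are *twins*, and $\{s_i,u_i,v_i\}$ is *column* $i$. A vector is *symmetric at* $i$ if $x_{u_i}=x_{v_i}$. A schedule is *symmetric at* $i$ if the links $s_iu_i$ and $s_iv_i$ are always both active or both inactive.

We identify an interval of columns with its node set. Put $\xi_i=e_{u_i}-e_{v_i}$, where $e_a$ is the unit vector of node $a$. A schedule that is symmetric at $i$ has two properties:

- It preserves symmetry of the state at $i$.
- It maps $\xi_i$ to a multiple of $\xi_i$.

Both hold because $\xi_i$ is an eigenvector of every Laplacian that the schedule uses.

**Lemma 4 (Balancing).** Let $I$ be an interval of $m\ge8$ columns of $\mathcal C_N$, split into halves of $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ columns. Let $x\in\mathbb R^I$ be balanced on $I$ and symmetric at every column. Then $x$ can be made balanced on both halves by a schedule on $I$ that has length $O(m^2)$ and is symmetric at every column.

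*Proof.* Assume $x\ne0$. In each column, let $a$ be the state of $s_i$ and $b$ the common state of the twins. If $|b|<|a|/5$, run that column for time $(\log4)/3$. This replaces $(a,b)$ by
$$\left(\frac{a+b}2,\ \frac{a+3b}4\right).$$
Afterwards $|b|\ge|a|/6$ in every column. Denoting the new state again by $x$, we find that the leaves carry at least a quarter of $\|x\|_1$.

Divide the leaves into eight classes, according to their half, the parity of their column, and the sign of their state. Some class $S$ satisfies $|x[S]|\ge\|x\|_1/32$. Let $U_1$ be the half containing $S$, and $U_2$ the other half. Let $S'$ consist of all leaves of $U_1$ in columns of the opposite parity.

With $p=3m$, we have $|S'|\ge p/12$ and $|U_2|\ge p/3$. Hence $\alpha\ge1/1152$. Deleting leaves preserves connectivity, so Lemmas 1 and 2 apply with $t=O(m^2)$. Both $S$ and $S'$ are unions of twin pairs, so the schedule is symmetric at every column. ∎

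**Lemma 5 (Storage).** Let $I$ be an interval of $m$ columns of $\mathcal C_N$, and let $j$ be one of them. Let $x\in\mathbb R^I$ be balanced on $I$ and symmetric at every column. Then $x$ can be steered to a multiple of $\xi_j$ by a schedule on $I$ that has length $O(m^4)$ and is symmetric at every column other than $j$.

*Proof.* We set the entries outside $\{u_j,v_j\}$ to zero, one group $Z$ at a time, and permanently disconnect each finished group. The groups are taken in the following order:

1. the twin pairs of the columns $i\ne j$;
2. the single nodes $s_i$, $i\ne j$, from the ends of $I$ inward;
3. the node $s_j$.

Before each step, the remaining nodes form a tree $U$ in which $u_j$ and $v_j$ are leaves. The state is balanced on $U$, vanishes elsewhere, and is symmetric at all $i\ne j$. Put $p=|U|\le3m$. We may assume that the state is nonzero.

Apply Lemma 3 with $a=u_j$. If the node $z$ in its proof is a twin in a column $i\ne j$, use the whole pair in place of $\{z\}$. The twins have equal states, so that proof is unchanged, and the schedule is symmetric at all $i\ne j$.

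Now apply Lemma 2 with $U_2=Z$, $S=\{u_j\}$ and $S'=\{v_j\}$. Here $\alpha\ge1/(4p^4)$, so Lemma 1 allows $t=O(p^2\log p)$. This schedule is also symmetric at all $i\neq j$. The resulting state has sum zero on $Z$. Since $Z$ is a single node or a pair with equal states, the state vanishes on $Z$.

There are fewer than $2m$ steps, so the total time is $O(m^4)$. The final vector is supported on $\{u_j,v_j\}$ and has sum zero. ∎

### B. Consensus Time Enhancement

Put $K=\max\{0,\lfloor\log_2(N/4)\rfloor\}$ and bisect the columns of $\mathcal C_N$ recursively, $K$ times. The final intervals are the *cells* and have height $0$. The whole centipede has height $K$. For $N\ge4$, an interval of height $h$ has between $4\cdot2^h$ and $8\cdot2^h$ columns. Let $E_h$ denote averaging within each interval of height $h$, so that $E_K=J$.

**Theorem 1.** For every $N\ge3$, the centipede $\mathcal C_N$ has a schedule of length $O(N^2)$ whose transition matrix $R$ satisfies
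$$E_0RE_0=J.$$
Consequently, $T_\varepsilon(\mathcal C_N)=O(N^2+\log(1/\varepsilon))$ for $0<\varepsilon\le1/2$.

*Proof.* If $K=0$, the empty schedule gives the required identity. Suppose that $K\ge1$.

*Reserved columns.* We reserve two columns inside each interval of the hierarchy. A cell takes its own first two columns. An interval of positive height takes the third and fourth columns of the last cell in its left half. Distinct intervals of positive height are bisected at distinct places, so no column is reserved twice.

*Stages.* For an interval $I$ of positive height, let $f_I$ be a nonzero vector that is supported on $I$, balanced on $I$, and constant on each half. The vectors $f_I$ of height $h$ span the range of $E_{h-1}-E_h$.

The schedule consists of stages $h=1,\dots,K$. Put $g=\lfloor h/2\rfloor$. Stage $h$ acts in parallel on the intervals $I$ of height $h$. On each of them it is designed for the single vector $f_I$, as follows.

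First apply Lemma 4 to $I$, then to both of its halves in parallel, and so on. Stop when the image of $f_I$ is balanced on every subinterval of height $g$. This image is still symmetric at every column. Then apply Lemma 5 in parallel to these subintervals. In each one, take for $j$ its first reserved column if $h$ is even, and its second if $h$ is odd. No column serves as $j$ in two different stages.

The length of stage $h$ is
$$\sum_{k=g+1}^hO(4^k)+O(2^{4g})=O(4^h).$$
The total length is therefore $O(4^K)=O(N^2)$.

*Effect on all states.* Let $R_h$ be the transition matrix of stage $h$. Let $W_h$ be the span of the vectors $\xi_j$ used for storage in stages $1,\dots,h$, with $W_0=\{0\}$. Three facts hold:

- $R_hE_h=E_h$, because stage $h$ acts within intervals of height $h$.
- $R_hf_I\in W_h$ for each $I$ of height $h$, by construction.
- $R_hW_{h-1}\subseteq W_{h-1}$, because stage $h$ is symmetric at all columns used earlier.

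Writing $E_{h-1}=E_h+(E_{h-1}-E_h)$, we obtain by induction
$$R_h\cdots R_1E_0x\in E_hx+W_h\qquad\text{for every }x.$$
Set $R=R_K\cdots R_1$. Since $E_0\xi_j=0$ for all $j$, it follows that $E_0RE_0=E_0E_K=J$.

*Damping.* For any $K\ge0$, let $\Omega_t$ be the transition matrix obtained by running all cells separately for time $t$. Each cell has at most $24$ nodes. By Lemma 1 and (1),
$$\|\Omega_tR\,\Omega_t-J\|\le2\|\Omega_t-E_0\|\le2e^{-t/1152},\qquad t\ge576. \tag{2}$$
Thus $t=O(\log(1/\varepsilon))$ suffices. ∎

Let $\mathcal L_N^D$ be the nearest-neighbor lattice on $\{1,\dots,N\}^D$. We now obtain the main result.

**Theorem 2.** For every $D\ge2$ there are constants $c_D,C_D>0$ such that, for all $N\ge3$ and $0<\varepsilon\le1/2$,
$$c_D\left(N^2+\log\frac1\varepsilon\right)\le T_\varepsilon(\mathcal L_N^D)\le C_D\left(N^2+\log\frac1\varepsilon\right).$$
In contrast, $T_\varepsilon(\mathcal L_N^1)=\Theta(N^2\log(1/\varepsilon))$.

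*Proof.* We have $\lambda_2(\mathcal L_N^D)=2-2\cos(\pi/N)$, and the degrees are at most $2D$. The lower bound and the case $D=1$ follow from Proposition 1.

For the upper bound, fix a coordinate $i$ and another coordinate $i'$. A *strip* is obtained by letting coordinate $i$ vary freely, restricting coordinate $i'$ to three consecutive values, and fixing the others. Each strip contains a spanning centipede whose path is its middle line.

Perform two rounds of averaging on disjoint strips. In the first round, coordinate $i'$ ranges over the triples $\{1,2,3\},\{4,5,6\},\dots$, as far as they fit. In the second, it ranges over $\{N-2,N-1,N\}$. Every line in direction $i$ lies in a strip of at least one round.

With exact averaging, the two rounds together therefore act as a tensor product. Its factors are $J$ in coordinate $i$, a doubly stochastic matrix $B$ in coordinate $i'$, and the identity elsewhere. Do this for $i=1,\dots,D$. Since $BJ=JB=J$, the product of all $2D$ rounds is $J\otimes\cdots\otimes J$, which is global averaging.

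Implement each round by Theorem 1, with accuracy $\varepsilon/(2D)$. The result follows from (1). ∎

**Remark 1.** Inequality (2) also holds in $\ell^\infty$. The upper bound of Theorem 2 therefore also controls the largest deviation of any agent from the average.

**Remark 2.** For $D\geq2$, repeat the schedule for $\varepsilon=e^{-N^2}$ periodically. The period is $O(N^2)$, and
$$\|x(t)-Jx(0)\|\le e^{N^2-ct}\,\|x(0)-Jx(0)\|,$$
where $c>0$ depends only on $D$. A convergence rate independent of network size, which [3] obtains on trees by giving up the average, is thus attained on lattices with the average conserved.

### C. Implementation

Algorithm 1 summarizes the procedure on a strip.

> **Algorithm 1. Reciprocal neighbor selection on a centipede.**
>
> *Offline.* For $h=1,\dots,K$, simulate each $f_I$ of height $h$ through Lemmas 4 and 5. Record the active links and the switching times.
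>
> *Online.*
> 1. Run the cells separately for time $O(\log(1/\varepsilon))$.
> 2. Replay the recorded stages $1,\dots,K$.
> 3. Run the cells separately for time $O(\log(1/\varepsilon))$.

The recorded stages depend on neither $\varepsilon$ nor the initial states. Each agent needs only a common clock and the timetable of its own links.

**Remark 3.** The cancellations require accurate timing, but timing errors are not amplified. Suppose that the implemented selection differs from the nominal one on a set of times of measure $\theta$. By variation of constants, the transition matrix changes by at most $2\Delta\theta$ in norm. We have not optimized the constants, and we claim no advantage at moderate accuracy.

## V. Branching Networks

A general network need not contain strips or twins. We now use single held agents and damp after every stage, at the cost of logarithmic factors.

**Definition 3.** An $(s,K,\tau)$-*hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_K=\{\mathcal V\}$, whose members are called clusters, with the following properties.

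1. For $h\ge1$, each cluster of $\mathcal P_h$ is a union of one or two clusters of $\mathcal P_{h-1}$.
2. Each cluster $U$ induces a connected graph with $\lambda_2(\mathcal G(U))\ge1/\tau$.
3. Each cluster of $\mathcal P_0$, called a cell, has at most $s$ nodes, and its induced graph has a branch node.

### A. Reachability Analysis

Holding an agent fixed may create a bottleneck for the others. Uniform spanning trees identify agents for which this does not happen.

**Lemma 6.** Let $\mathcal H$ be connected with at least three nodes. Let $q_a$ be the probability that $a$ is a leaf of a uniformly random spanning tree of $\mathcal H$. Then
$$\lambda_2(\mathcal H-a)\ge q_a\lambda_2(\mathcal H).$$
If $\mathcal H$ is induced by a cluster of an $(s,K,\tau)$-hierarchy, then at least three nodes have $q_a\ge1/(s\Delta^3)$.

*Proof.* See the Appendix. ∎

**Lemma 7.** Let $U=U_1\sqcup U_2$ be a cluster of an $(s,K,\tau)$-hierarchy, with $U_1,U_2$ nonempty. Every vector balanced on $U$ can be made balanced on $U_1$ and $U_2$ by a schedule on $U$ of length $O(\tau\log^3n)$. The constant depends only on $s$ and $\Delta$.

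*Proof.* Assume that the vector is nonzero on $U$, and put $p=|U|$. Two of the three nodes given by Lemma 6 lie on the same side. Call them $a$ and $b$, and call that side $U_1$.

The Alon–Milman bound [16] states that a connected graph with $p$ nodes and degrees at most $\Delta$ has diameter at most $2\lceil\sqrt{2\Delta/\lambda_2}\,\log_2p\rceil$. Since $\tau\ge1/(2\Delta)$, Lemma 3 loads $a$ in time $O(\tau\log^3p)$.

Apply Lemma 2 with $S=\{a\}$ and $S'=\{b\}$, so that $\alpha\ge1/(4p^4)$. Both subgraphs have $\lambda_2\ge1/(s\Delta^3\tau)$. By Lemma 1, a time $t=O(\tau\log p)$ suffices. ∎

### B. Consensus Time Enhancement

**Theorem 3.** Suppose that $\mathcal G$ has degrees at most $\Delta$ and an $(s,K,\tau)$-hierarchy. Then, for $0<\varepsilon\le1/2$,
$$T_\varepsilon(\mathcal G)\le C\left(K^2\tau\log^3n+(K+1)\log\frac{K+1}{\varepsilon}\right),$$
where $C$ depends only on $s$ and $\Delta$.

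*Proof.* Let $E_h$ denote averaging within the clusters of $\mathcal P_h$. For each $U\in\mathcal P_h$ that is a union of two clusters of $\mathcal P_{h-1}$, choose a nonzero vector $f_U$ that is supported on $U$, balanced on $U$, and constant on both parts. These vectors span the range of $E_{h-1}-E_h$.

Apply Lemma 7 down the hierarchy, in parallel on disjoint clusters, until the image of every $f_U$ is balanced on every cell. This takes time $O(h\tau\log^3n)$. The transition matrix $R_h$ satisfies $R_hE_h=E_h$ and $E_0R_hf_U=0$. Hence $E_0R_hE_{h-1}=E_h$, and by induction
$$J=E_0R_KE_0R_{K-1}\cdots E_0R_1E_0.$$

Replace each of the $K+1$ factors $E_0$ by running the cells separately until the error is at most $\varepsilon/(K+1)$. Lemma 1 and (1) give the claim. ∎

Call $\mathcal G$ an *irregular lattice*, with parameters $D,s,r$, if its nodes can be partitioned into cells indexed by $\{1,\dots,N\}^D$, $N\ge2$, such that:

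- each cell has at most $s$ nodes and induces a connected graph with a branch node;
- cells with adjacent indices are linked;
- the indices of linked cells are at distance at most $r$.

**Corollary 1.** Let $\mathcal G$ have degrees at most $\Delta$, and let $0<\varepsilon\le1/2$. Suppose that $\mathcal G$ is either a tree in which every node is within distance $r$ of a branch node, or an irregular lattice. Then
$$c\left(\frac1{\lambda_2}+\log\frac1\varepsilon\right)\le T_\varepsilon(\mathcal G)\le C\left(\frac{\log^5n}{\lambda_2}+\log n\,\log\frac1\varepsilon\right).$$
For any connected $\mathcal G$ with degrees at most $\Delta$ and every node within distance $r$ of a branch node, the upper bound holds with $n\operatorname{diam}(\mathcal G)$ in place of $1/\lambda_2$. The constants depend only on $\Delta$, $r$ and, for irregular lattices, $D$ and $s$.

*Proof.* See the Appendix. ∎

## VI. Extension to Signed Networks

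Let the weights be $\pm1$, and suppose that the network is structurally balanced. There is then a diagonal sign matrix $\Gamma$ such that the signed Laplacian equals $\Gamma L(\mathcal G)\Gamma$ [17]. The same $\Gamma$ works for every subgraph, so a schedule with unsigned transition matrix $\Phi$ has signed transition matrix $\Gamma\Phi\Gamma$. Under the same graph assumptions, all the bounds above therefore hold for convergence to the bipartite consensus state $\Gamma J\Gamma x(0)$.

## VII. Concluding Remarks

On unit-weight lattices of fixed dimension at least two, reciprocal neighbor selection replaces the product of relaxation time and $\log(1/\varepsilon)$ by their sum, and this is optimal up to constants. For the trees and irregular lattices of Corollary 1, the same holds up to logarithmic factors.

We have not shown that $1/\lambda_2$ can replace the cluster parameter $\tau$ in every branching network. Further questions concern networks with long chains of degree-two nodes, and the learning of switching times from local measurements.

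## Appendix

### Proof of Lemma 1

Write $L=L(\mathcal H)$, and let $y$ have sum zero. Applying the Cauchy–Schwarz inequality along a shortest path between its largest and smallest entries gives
$$\|y\|_\infty^2\le\delta\,y^\top Ly.$$
Since $\|y\|^2\le p\|y\|_\infty^2$, we obtain $\lambda_2\ge1/(p\delta)\ge1/p^2$.

The two norms defining $\eta$ agree by symmetry. They are at most $\sqrt p$ times the Euclidean norm, which proves the first estimate.

For the second, take $y=(e^{-tL}-J)z$. For $\lambda\ge\lambda_2$ we have $\lambda e^{-2\lambda t}\le t^{-1}e^{-\lambda_2t}$. Therefore
$$\|y\|_\infty^2\le p\,t^{-1}e^{-\lambda_2t}\|z\|^2\le p^2t^{-1}e^{-t/p^2}\|z\|_\infty^2 .$$
This gives the claim for $t\ge p^2$. ∎

### Proof of Proposition 1

Start from a unit Fiedler vector $v$, and write $L_t=L(\mathcal H(t))$. Then $0\preceq L_t\preceq L(\mathcal G)\preceq2\Delta I$, and
$$\tfrac{d}{dt}\|x\|^2=-2x^\top L_tx.$$
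It follows that $\|x(T)\|\ge e^{-2\Delta T}$, which gives the second lower bound. It also follows that $\int_0^Tx^\top L_tx\,dt\le1/2$. If $\|x(T)\|\le\varepsilon$, then
$$1-\varepsilon\le\int_0^T|v^\top L_tx|\,dt\le\sqrt{\lambda_2}\int_0^T\sqrt{x^\top L_tx}\,dt\le\sqrt{\lambda_2T/2}.$$
This gives the first lower bound.

For a path we use a monotonicity argument of the kind found in [10], [11]. Choose $v$ increasing along the path. Let $a_i(t)\in\{0,1\}$ indicate whether link $\{i,i+1\}$ is active. The differences $d_i=x_{i+1}-x_i$ satisfy
$$\dot d_i=-2a_id_i+a_{i-1}d_{i-1}+a_{i+1}d_{i+1},$$
with missing terms omitted at the ends. They therefore remain nonnegative, and
$$\tfrac d{dt}v^\top x=-\sum_ia_i(v_{i+1}-v_i)d_i\ge-v^\top L(\mathcal G)x=-\lambda_2v^\top x.$$
Thus $\|x(T)\|\ge e^{-\lambda_2T}$, and keeping all links active is optimal. ∎

### Proof of Lemma 6

Let $L'=L(\mathcal H-a)$. Let $M$ be the Schur complement of $L(\mathcal H)$ obtained by eliminating $a$. Then $y^\top My$ is the minimum of $\tilde y^\top L(\mathcal H)\tilde y$ over all extensions $\tilde y$ of $y$ to the node $a$. Consequently,
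$$0\preceq L'\preceq M,\qquad y^\top My\ge\lambda_2(\mathcal H)\|y-Jy\|^2 .$$

Both $L'$ and $M$ annihilate constant vectors. Delete the row and column of one fixed node from each, obtaining $L'_0$ and $M_0\succ0$. Write $\nu$ for the number of spanning trees. The matrix-tree theorem and the Schur determinant formula give
$$\frac{\det L'_0}{\det M_0}=\frac{\deg(a)\,\nu(\mathcal H-a)}{\nu(\mathcal H)}=q_a .$$
The eigenvalues of $M_0^{-1}L'_0$ lie in $[0,1]$ and have product $q_a$. Each is therefore at least $q_a$. Hence $L'\succeq q_aM$, which proves the first assertion.

For the second, let $c$ be a branch node with neighbors $z_1,z_2,z_3$. Root a spanning tree at $c$, and change the parent of each $z_k$ to $c$. The result is a spanning tree in which $c$ has degree at least three. The original tree can be recovered from the three former parents, so this map is at most $\Delta^3$-to-one. Thus $c$ is a branch node of the random tree with probability at least $\Delta^{-3}$.

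A cluster with $p$ nodes contains at least $p/s$ cells, and hence at least $p/s$ branch nodes. A tree with at least two nodes has at least two more leaves than branch nodes. It follows that
$$\sum_aq_a\ge2+\frac{p}{s\Delta^3}.$$
The two largest terms contribute at most $2$, so the third largest is at least $1/(s\Delta^3)$. ∎

### Proof of Corollary 1

The lower bound follows from Proposition 1. For the upper bounds, we construct hierarchies with bounded cells and $K=O(\log n)$, and apply Theorem 3. The term $(K+1)\log(K+1)$ is absorbed because $\tau\ge1/(2\Delta)$.

*Networks with nearby branch nodes.* Choose a maximal set of branch nodes at pairwise distance at least three. Grow a breadth-first forest from this set, and take its components as cells. Each cell contains all neighbors of its root and has radius at most $r+2$. Its size is therefore bounded in terms of $\Delta$ and $r$.

Contract the cells, and take a breadth-first spanning tree of the resulting bounded-degree graph. A tree with $k\ge2$ nodes and degrees at most $d$ has an edge that leaves at least $(k-1)/d$ nodes on each side, namely the edge from a centroid to its largest branch. Cutting such edges recursively gives a hierarchy with $K=O(\log n)$. Each cluster has diameter $O(\operatorname{diam}\mathcal G)$, so Lemma 1 allows $\tau=O(n\operatorname{diam}\mathcal G)$.

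If $\mathcal G$ is a tree, every cluster is obtained from it by successively deleting leaves. By Lemma 6 with $q_a=1$, these deletions do not decrease $\lambda_2$. We may then take $\tau=1/\lambda_2(\mathcal G)$.

*Irregular lattices.* Bisect the index box recursively, cycling through the coordinates. This gives $K=O(\log n)$.

Let $y$ be a vector on a cluster $U$. Denote its cell means by $m_c$, and the mean of these numbers by $\bar m$. By Lemma 1, the total squared deviation of $y$ within cells is $O(y^\top L(\mathcal G(U))y)$. The same lemma, applied to unions of two adjacent cells, gives this bound for $\sum_{c\sim c'}(m_c-m_{c'})^2$.

A lattice box with sides at most $N$ has $\lambda_2\ge4/N^2$ unless it is a single point. Hence
$$\sum_c(m_c-\bar m)^2\le\frac{N^2}4\sum_{c\sim c'}(m_c-m_{c'})^2.$$
Combining these bounds gives $\|y-Jy\|^2=O(N^2)\,y^\top L(\mathcal G(U))y$, so we may take $\tau=O(N^2)$.

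Finally, assign to each node the first coordinate of its cell index. This vector has Laplacian energy $O(n)$ and total squared deviation $\Omega(nN^2)$ from its mean. Hence $\lambda_2(\mathcal G)=O(N^{-2})$, and $\tau=O(1/\lambda_2(\mathcal G))$. ∎
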